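# ADJUSTED DUAL ITERATES AND ATTRACTION TO SINGULAR POINTS OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Izmailov, and Scheck proposed keeping Newton-type methods away from critical Lagrange multipliers by replacing each dual iterate with an explicit function of the primal one. We ask whether the resulting methods are locally convergent, in exact arithmetic and without a stopping tolerance. Consider a stationary point of a problem with no more equality constraints than variables, at which the constraint Jacobian is rank deficient but nonzero. For generic second derivatives, there is an open cone of starting points from which the adjusted Levenberg–Marquardt method, regularized by the residual, converges quadratically to infeasible points whenever it can be started. From the same cone, adjusted stabilized sequential quadratic programming cannot converge to the stationary point without first leaving a fixed neighborhood of it. For an explicit quadratic problem, the latter method fails from a set of starting points of density one at the solution. The cause is that the adjustment makes singular points of the constraints attractive.

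**Key words.** degenerate constraints, critical multipliers, 2-regularity, stabilized sequential quadratic programming, Levenberg–Marquardt method, LP-Newton method

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

When constraints are degenerate at a solution, the dual sequences of Newton-type methods tend to approach critical Lagrange multipliers, and convergence becomes slow (see [9] and references therein). Stabilized sequential quadratic programming (sSQP) [13, 8, 14], the Levenberg–Marquardt (LM) method [15], and the LP-Newton (LP-N) method [3] are fast near noncritical multipliers, but critical ones retain domains of attraction [7].

Building on [4], Fischer, Izmailov, and Scheck [5] proposed to overwrite the dual iterate by a function $\widetilde\lambda(x)$ of the primal iterate. They proved that, on certain cones, $\widetilde\lambda(x)$ is an accurate multiplier estimate separated from a given critical multiplier. They also proved quadratic convergence of sSQP for estimates that are accurate and uniformly noncritical on a whole neighborhood, and they reported successful experiments. The technique was extended to inequality constraints in [11].

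The cones in [5] consist of directions in which the constraints are 2-regular. The other directions usually form a null set, and the failure of convergence exhibited in [5, Example 5.3] concerns an atypical constraint with no 2-regular direction at all. It seems not to have been asked whether the iterates actually keep away from the exceptional directions.

In this paper, we show that some of these directions attract the iterates, generically whenever the Jacobian at the stationary point is rank deficient but nonzero. Let $t$ be the distance to that point, and let $u$ measure how far the current direction is from losing 2-regularity. Near a suitable direction, an sSQP step acts roughly as

$$u\mapsto u^2,\qquad t\mapsto t^2/u^3 .$$

However small $t$ is initially, the denominator eventually prevails. The iterates then stop approaching the solution and, apart from a possible breakdown, settle on an infeasible point at which the Jacobian is singular. This does not contradict the theorems of [5], but it shows that their convergence theorem cannot be extended to $\widetilde\lambda$ itself.

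Convergence of Newton iterations to nonstationary points is known from [10, 12, 1]. There, a line search cuts long steps and the stepsizes tend to zero. Here, full steps are taken, the false convergence is quadratic, and it occurs arbitrarily close to a solution.

Section 2 describes the methods. In section 3, we prove attraction to infeasible singular points of corank one, under two conditions that do not involve the objective. Section 4 contains the main results, first for a model problem and then in general. Section 5 shows that bounding the multiplier restores local convergence of sSQP when there are no critical multipliers, and section 6 lists what remains open.

## 2. Problem setting and preliminaries

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz second derivatives and $l\le n$. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and $F=(L_x,h)$. A point $\bar x$ is stationary if $F(\bar x,\lambda)=0$ for some $\lambda$, and $\Lambda(\bar x)$ is the set of such multipliers. A multiplier is critical if the quadratic form $L_{xx}(\bar x,\lambda)$ is degenerate on $\ker h'(\bar x)$.

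We call $x$ *singular* if $\operatorname{rank}h'(x)<l$. At other points, the adjusted multiplier of [5] is

$$\widetilde\lambda(x)=\big(h'(x)h'(x)^\top\big)^{-1}\big(h(x)-h'(x)f'(x)\big). \tag{2.2}$$

This is also Fletcher's multiplier function with unit penalty parameter [6, 2].

Given a nonsingular $x$, put $\lambda=\widetilde\lambda(x)$, $W=L_{xx}(x,\lambda)$, $\sigma=\|F(x,\lambda)\|$, and

$$R_1=L_x(x,\lambda)+W\xi+h'(x)^\top\eta,\qquad R_2=h(x)+h'(x)\xi .$$

The four methods tested in [5] choose $(\xi,\eta)$ as follows.

- **sSQP** solves $R_1=0$, $R_2=\sigma\eta$. This is [5, Algorithm 4.1].
- **LM$j$**, for $j=1,2$, minimizes $\|(R_1,R_2)\|^2+\sigma^j\|(\xi,\eta)\|^2$.
- **LP-N** minimizes $\gamma$ subject to $\|(R_1,R_2)\|_\infty\le\gamma\|F\|_\infty^2$ and $\|(\xi,\eta)\|_\infty\le\gamma\|F\|_\infty$.

The next iterate is $x^+=x+\xi$. Unless stated otherwise, these names refer to the adjusted methods. A method stops if $x$ is singular, if $\sigma=0$, or if its subproblem has no solution. If there are several solutions, any may be taken. The implementation in [5] falls back on least squares at singular points, which does not affect the infinite sequences considered below.

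For $x,x^+$ in a bounded set, Taylor's formula gives

$$L_x(x^+,\lambda+\eta)=R_1+O\big((1+\|\lambda\|)\|\xi\|^2+\|\eta\|\|\xi\|\big). \tag{2.3}$$

We write $a\asymp b$ if $a/b$ lies between two positive constants. A superscript $+$ marks a quantity evaluated at $x^+$. The density of a set at a point is the limit of its relative Lebesgue measure in shrinking balls centered there.

## 3. Attraction to singular points

THEOREM 3.1. *Let $\operatorname{rank}h'(\hat x)=l-1$, and let $\hat m$ be a unit vector in $\ker h'(\hat x)^\top$. Assume that*

$$\langle\hat m,h(\hat x)\rangle\ne0,\qquad \sum_i\hat m_ih_i''(\hat x)\ \text{is nonsingular}. \tag{3.1}$$

*Then, from every nonsingular $x^0$ close enough to $\hat x$, each of the four methods either stops at, or converges Q-quadratically to, an infeasible singular point $x^*$ with $\|x^*-\hat x\|=O(\|x^0-\hat x\|)$. In the second case, $\|\widetilde\lambda(x^k)\|$ and $\|F(x^k,\widetilde\lambda(x^k))\|$ tend to infinity.*

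*Proof.* For nonsingular $x$ near $\hat x$, let $s$ be the smallest singular value of $h'(x)$, and let $m\approx\hat m$ be a corresponding unit left singular vector. The other singular values are separated from zero. Hence (2.2) gives

$$\lambda=\tau m+O(1),\qquad \tau=s^{-2}\langle m,h(x)\rangle+O(s^{-1}).$$

By (3.1),

$$|\tau|\asymp s^{-2},\qquad \sigma\asymp\|L_x\|\asymp s^{-1},\qquad \|W^{-1}\|=O(s^2).$$

In particular, $\xi_N=-W^{-1}L_x=O(s)$.

We claim that $R_1=O(1)$ and $\eta=O(1)$ for each method. For sSQP, eliminating $\eta$ gives

$$\big(W+\sigma^{-1}h'^\top h'\big)\xi=-L_x-\sigma^{-1}h'^\top h. \tag{3.2}$$

This system is uniquely solvable, with $\xi=O(s)$ and $\eta=R_2/\sigma=O(s)$. For LM$j$, the objective of the subproblem is $O(1)$ at $(\xi_N,0)$, and $\sigma\ge1$. For LP-N, the pair $(\xi_N,0)$ is feasible with $\gamma=O(s^2)$. The claim follows in all cases.

Consequently, $\xi=W^{-1}(R_1-L_x-h'^\top\eta)=O(s)$, and (2.3) yields $h'(x^+)^\top(\lambda+\eta)=O(1)$. Since $\|\lambda+\eta\|\asymp s^{-2}$, we obtain $s^+=O(s^2)$.

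The function $s$ is Lipschitz and vanishes at $\hat x$. By induction, the iterates stay near $\hat x$, and their total displacement is $O(s(x^0))$. The last or limiting point $x^*$ is singular, and it is infeasible by continuity. Finally,

$$\|x^{k+1}-x^*\|=O(s(x^{k+1}))=O(s(x^k)^2)=O(\|x^k-x^*\|^2).\qquad\square$$

For example, when any $f$ is minimized over the sphere $\|x\|^2=1$, the center of the sphere attracts all four methods.

## 4. Failure of convergence near degenerate solutions

Theorem 3.1 does not say how large the domain of attraction is. We now show that near a degenerate solution the failures need not be confined to a thin set. Section 4.1 treats a problem for which the iteration is explicit, and section 4.2 treats generic problems.

### 4.1. Model case

Let $n=l=2$ and $\beta=1/20$, and consider

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to}\quad x_1=0,\quad \tfrac\beta2\|x\|^2=0. \tag{4.1}$$

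The solution is $0$, and its only critical multiplier is $(0,-1/\beta)$. All assumptions of [5, Theorem 3.4] hold with the direction $(0,1)$. Without adjustment, sSQP converges superlinearly from $(x^0,0)$ for every $x^0$ near $0$, since the zero multiplier is noncritical [8].

THEOREM 4.1. *For problem (4.1), there is a set of density one at $0$ such that, from each of its points, the adjusted sSQP method generates an infinite sequence with $\liminf_k\|h(x^k)\|>0$.*

*Proof.* The singular points are those with $x_2=0$. At other points, put $y=x_1/x_2$ and $q=(y^2-1)/2$. From (2.2), we get $L_x=(x_1,-qx_2)$ and $W=-qI$. Thus

$$\|x\|^2=2(q+1)x_2^2,\qquad \sigma^2=(q+1)^2x_2^2+x_1^2+\beta^2\|x\|^4/4 .$$

The subproblem becomes

$$(\sigma^{-1}-q)x_1^+=(\chi-q-1)x_1,\qquad -qx_2^+=\chi x_2,\qquad \chi=\frac{\beta^2}{\sigma}\Big(\tfrac12\|x\|^2-\langle x,x^+\rangle\Big). \tag{4.2}$$

*Step 1: infinite sequences entering the cone $|y|\ge3$ fail.* In this cone, $q\ge4$. Put

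$$X=|x_1^+/x_1|,\qquad Y=|x_2^+/x_2|,\qquad \kappa=\beta^2\|x\|^2/(2\sigma).$$

The formula for $\sigma$ gives $\kappa\le\beta$ and $\kappa/\sigma\le\beta$. By (4.2), $qY=|\chi|\le\kappa(1+2X+2Y)$, and hence $|\chi|\le2\kappa(1+2X)$. The first equation in (4.2) now gives

$$(q+4\beta+\sigma^{-1})X\ge q+1-2\beta\ge q+4\beta .$$

Therefore,

$$\frac1X\le1+\frac1{q\sigma},\qquad \frac YX\le\frac{2\kappa}q\Big(3+\frac1{q\sigma}\Big)\le\frac1{3q}\le\frac1{y^2}.$$

So $|y^+|\ge|y|^3$, unless $x_2^+=0$. Moreover, $q\sigma\ge q(q+1)|x_2|\ge|y|^3|x_1|/5$.

For an infinite sequence starting in the cone, the numbers $z_k=1/|x_1^k|$ thus satisfy

$$z_{k+1}\le z_k+5z_k^2|y_k|^{-3},\qquad |y_k|\ge3^{3^k}.$$

This first gives $z_k+1\le(z_0+1)^{2^k}$, and then $\sum_k z_k^2|y_k|^{-3}<\infty$. Hence $\{z_k\}$ is bounded, so $|x_1^k|$ is separated from zero.

*Step 2: almost every direction enters the cone.* Let $x\to0$ with its slope tending to a finite $y\ne\pm1$. Then (4.2) is uniquely solvable, and

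$$x_1^+=-(q+1)\sigma x_1(1+o(1)),\qquad x_2^+=-\frac{\beta^2(q+1)x_2^3}{q\sigma}(1+o(1)).$$

Thus $x^+\to0$, and $y^+$ tends to

$$\Phi(y)=\frac{yq\big((q+1)^2+y^2\big)}{\beta^2}=50\,y(y^2-1)(y^4+6y^2+1).$$

If $|\Phi(y)|\le3$, then $|y||y^2-1|\le0.06$, so $y$ is within $0.1$ of $0$, $1$, or $-1$. On these three intervals,

$$|\Phi'(y)|=50\,|7y^6+25y^4-15y^2-1|\ge50 .$$

The points of $[-3,3]$ whose first $k$ iterates remain in $[-3,3]$ therefore have measure at most $6(3/50)^k$. So almost every orbit of $\Phi$ leaves $[-3,3]$. Such an orbit avoids $\pm1$, because $\Phi(\pm1)=\Phi(0)=0$.

It follows that, on almost every ray, all starting points close enough to $0$ enter the cone. By dominated convergence, the points that enter the cone have density one.

*Step 3: almost every sequence is infinite.* On each half-plane $\pm x_2>0$, the iteration map is a quotient of real analytic functions. For $y\ne\pm1$ and small $x_2$, it has the form

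$$(y,x_2)\mapsto\big(\Phi(y)+O(x_2),\ \psi(y)x_2^2+O(x_2^3)\big),$$

with $\psi(y)\ne0$ and analytic remainders. Its Jacobian therefore does not vanish identically, and preimages of null sets are null. The singular points, and the points where (3.2) has a singular matrix, form a null set. Removing all its preimages completes the proof. $\square$

### 4.2. General case

Let $\bar x$ be stationary, let $J=h'(\bar x)$, and suppose that

$$1\le r=\operatorname{rank}J<l .$$

Let $P$ and $Q=I-P$ be the orthogonal projectors onto $\ker J^\top$ and $\operatorname{im}J$. Fix $\bar\lambda\in\Lambda(\bar x)$, and put $A=L_{xx}(\bar x,\bar\lambda)$. For $\mu\in\ker J^\top$ and $v\in\mathbb R^n$, define

$$B_\mu=\sum_i\mu_ih_i''(\bar x),\qquad M(v)=J+Ph''(\bar x)[v].$$

Then $M(v)^\top z=J^\top z+B_{Pz}v$. By definition, $h$ is 2-regular in the direction $v$ if $\operatorname{rank}M(v)=l$.

Whenever the inverses exist, let $C_\mu=JB_\mu^{-1}J^\top$, regarded as a symmetric operator on $\operatorname{im}J$, and let $G_\mu=C_\mu^{-1}$. We make three assumptions on some unit vector $\bar\mu\in\ker J^\top$.

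**(G1)** $B=B_{\bar\mu}$ and $C_{\bar\mu}$ are nonsingular, and the eigenvalues of $G=G_{\bar\mu}$ satisfy $|\gamma_1|>\dots>|\gamma_r|$.

Let $\nu^i$ be corresponding orthonormal eigenvectors, and put $v^i=\gamma_iB^{-1}J^\top\nu^i$ and $\bar v=v^1/\|v^1\|$. Then $Jv^i=\nu^i$ and $\langle Bv^i,v^j\rangle=\gamma_i\delta_{ij}$. Let $\Gamma$ be the set of unit vectors lying in $\operatorname{span}\{v^1,v^j\}$ for some $j\ge1$ with $\gamma_1\gamma_j>0$. For $v\in\Gamma$,

$$M(v)^\top(\bar\mu-GJv)=0,\qquad \gamma_1\langle Bv,v\rangle>0. \tag{4.3}$$

In particular, $h$ is not 2-regular in these directions.

**(G2)** $\operatorname{rank}M(v)=l-1$ for all $v\in\Gamma$.

**(G3)** $A\bar v\notin\operatorname{im}M(\bar v)^\top$.

Condition (G2) is automatic if $r=l-1$, and (G3) does not depend on the choice of $\bar\lambda$.

PROPOSITION 4.2. *Fix $J$ with $1\le r<l\le n$, a gradient $f'(\bar x)\in\operatorname{im}J^\top$, and $\bar\mu$. Then (G1)–(G3) hold for all $(f''(\bar x),h''(\bar x))$ outside a closed null set. When they hold, $h$ is 2-regular in almost every direction.*

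*Proof.* Condition (G1) requires finitely many rational functions of $B$ not to vanish. It holds for suitable matrices that are diagonal in a basis of right singular vectors of $J$. Hence it holds for almost every $B$.

Fix such a $B$, and complete $\bar\mu$ to a basis $\bar\mu,\mu^2,\dots,\mu^{l-r}$ of $\ker J^\top$. Condition (G2) says that the projections of $B_{\mu^2}v,\dots,B_{\mu^{l-r}}v$ onto $\ker J$ are linearly independent. For each $v\ne0$, these projections depend linearly and surjectively on the matrices $B_{\mu^i}$. Dependent tuples have codimension $n-l+2\ge2$, whereas $\dim\Gamma\le1$. Thus (G2) fails only on a null set.

Given $h''(\bar x)$, condition (G3) excludes a proper affine subspace of matrices $f''(\bar x)$. The whole exceptional set is semialgebraic and null, so its closure is null.

Finally, choose $d$ with $Bd\notin\operatorname{im}M(\bar v)^\top$. If $M(\bar v+\epsilon d)^\top z=0$ with $\|z\|=1$ and $\epsilon\ne0$, then $B_{Pz}d\in\operatorname{im}M(\bar v)^\top$. Along a sequence $\epsilon\to0$, this would contradict the choice of $d$, by (4.3) and (G2). So some maximal minor of $M(\cdot)$ is a nonzero polynomial. $\square$

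From now on, assume (G1)–(G3). We translate $\bar x$ to $0$ and replace $f$ by $f+\langle\bar\lambda,h\rangle$. This shifts $\widetilde\lambda$ by $-\bar\lambda$ and leaves all primal iterates unchanged. Thus $f'(0)=0$ and $f''(0)=A$.

For $x\ne0$, put $t=\|x\|$ and $\theta=x/t$, and introduce the scaled quantities

$$E(x)=(Q+t^{-1}P)h'(x)=M(\theta)+O(t),$$

$$e(x)=t^{-1}(Q+t^{-1}P)h(x)=J\theta+\tfrac12Ph''(0)[\theta,\theta]+O(t).$$

Let $u=u(x)$ be the smallest singular value of $E(x)$. Then $x$ is singular exactly when $u=0$. Define

$$\Omega_\delta=\{x:\ 0<t\le\delta,\ \operatorname{dist}(\theta,\Gamma)\le\delta\}.$$

Throughout, $\delta$ is small, and the implied constants do not depend on it.

On $\Omega_\delta$, we have $u=O(\delta)$, and the other singular values of $E(x)$ are separated from zero by (G2). For $v\in\Gamma$,

$$\big\langle\bar\mu-GJv,\ Jv+\tfrac12Ph''(0)[v,v]\big\rangle=-\tfrac12\langle Bv,v\rangle .$$

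By (4.3), we can therefore choose the unit left singular vector $m$ belonging to $u$ so that

$$\|Pm\|\asymp1,\qquad \mu:=\frac{Pm}{\|Pm\|}=\bar\mu+O(\delta),\qquad -\gamma_1\langle m,e(x)\rangle\asymp1. \tag{4.4}$$

Also, $\|h(x)\|\asymp\|Jx\|\asymp t$ on $\Omega_\delta$.

LEMMA 4.3. *For every nonsingular $x\in\Omega_\delta$, there is $\tau$ with $-\gamma_1\tau\asymp u^{-2}$ such that*

$$P\lambda=\tau\mu+O(1),\qquad Q\lambda=O(tu^{-2}),\qquad W=\tau\big(B_\mu+O(u^2+t)\big),\qquad \sigma\asymp\|L_x\|\asymp t/u .$$

*Proof.* Put $g=f'(x)/t=O(1)$. Substitution into (2.2) gives

$$\lambda=(tQ+P)z,\qquad L_x=t(g+E^\top z),\qquad z=(EE^\top)^{-1}(e-Eg).$$

Here $z=z_0m+O(1)$, with $z_0=u^{-2}\langle m,e\rangle+O(u^{-1})$, and $\|E^\top m\|=u$. All assertions follow from (4.4) with $\tau=z_0\|Pm\|$. $\square$

We treat two methods together. Put $p=1$ for sSQP and $p=2$ for LM1, and define

$$w=t/u^{2p+1},\qquad \omega=\sigma\tau^p,\qquad\text{so that }|\omega|\asymp w .$$

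The next two lemmas describe a step when $w$ is not too large and when it is large. For LM1, we use the optimality conditions of the subproblem:

$$WR_1+h'^\top R_2+\sigma\xi=0,\qquad h'R_1+\sigma\eta=0. \tag{4.5}$$

We also use the vector $z^+=(Q/t^++P)(\lambda+\eta)$. It satisfies

$$E(x^+)^\top z^+=L_x(x^+,\lambda+\eta)/t^+-A\theta^++O(t^+). \tag{4.6}$$

LEMMA 4.4. *Let $x\in\Omega_\delta$ be nonsingular, with $w\le1/u$. Then every solution of the subproblem satisfies*

$$(I+\omega G_\mu^p)Jx^+=\omega G_\mu^pJx+O\big(u(wt+t^+)\big), \tag{4.7}$$

$$x^+=B_\mu^{-1}J^\top G_\mu Jx^++O(u^2t^+),\qquad wt=O\big((1+w)t^+\big). \tag{4.8}$$

*If $t^+\le\delta$, then $u^+=O(u^2+t^+)$. If $x^+\in\Omega_\delta$, then also $\mu^+-\mu=O(u^2+t^+)$. For LM1, moreover, $t^+=O(t)$ and*

$$E(x^+)^\top z^+=-A\theta^++O(u+t),\qquad z^+=O(u^{-2}). \tag{4.9}$$

*Proof.* The assumption means that $t\le u^{2p}$. Since $h(0)=0$, we have $R_2=Jx^++O(t^2+tt^+)$. For LM1, the first equation in (4.5) and Lemma 4.3 give

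$$\tau R_1=-B_\mu^{-1}J^\top Jx^++O(u^2t^++\sigma t).$$

Use the second equation in (4.5) for LM1, and $\sigma\eta=R_2$ for sSQP. In both cases,

$$\sigma\tau^{p-1}\eta=C_\mu^{p-1}Jx^++O(u^2t^++\sigma t),\qquad \|R_1\|+t\|\eta\|=O(ut^++t^2). \tag{4.10}$$

Put $\zeta^0=Q\lambda/\tau$ and $\zeta=Q(\lambda+\eta)/\tau$. Taylor's formula gives $L_x=J^\top\lambda+Wx+O(|\tau|t^2)$, and hence

$$R_1=J^\top(\lambda+\eta)+Wx^++O(|\tau|t^2+t\|\eta\|).$$

Dividing these two relations by $\tau$, we obtain

$$B_\mu x+J^\top\zeta^0=O(tu),\qquad B_\mu x^++J^\top\zeta=O(t^2+u^2t^+). \tag{4.11}$$

Applying $G_\mu JB_\mu^{-1}$ and subtracting yields

$$\zeta-\zeta^0=G_\mu(Jx-Jx^+)+O(tu+u^2t^+).$$

By (4.10), on the other hand,

$$\omega(\zeta-\zeta^0)=C_\mu^{p-1}Jx^++O(u^2t^++\sigma t).$$

Since $wu\le1$ and $\sigma t\asymp u^{2p}wt$, the last two relations give (4.7). As $\|Jx\|\asymp t$ and $u$ is small, (4.7) implies the second estimate in (4.8).

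Consequently, $t^2/t^+=O(u^{2p+1}+t)=O(u^2)$. The second error term in (4.11) is therefore $O(u^2t^+)$. This gives $\zeta=-G_\mu Jx^++O(u^2t^+)$ and the first estimate in (4.8). In particular, $t^+\asymp\|Jx^+\|$.

The vector $\mu+\zeta/t^+$ has norm $\asymp1$, and

$$E(x^+)^\top(\mu+\zeta/t^+)=(B_\mu x^++J^\top\zeta)/t^++O(t^+)=O(u^2+t^+).$$

This bounds $u^+$. If $x^+\in\Omega_\delta$, the same vector is within $O(u^2+t^+)$ of a multiple of $m^+$. Applying $P$ gives the bound on $\mu^+-\mu$.

For LM1, we have $\omega>0$, so $\|(I+\omega G_\mu^2)^{-1}\|=O(1/(1+w))$. Then (4.7) gives $t^+=O(t)$. By (2.3), (4.8), and (4.10),

$$L_x(x^+,\lambda+\eta)=O(ut^++t^2/u^2)=O(ut^+).$$

Finally, $z^+=\tau\zeta/t^++P(\lambda+\eta)=O(u^{-2})$. Now (4.9) follows from (4.6). $\square$

LEMMA 4.5. *Let $x\in\Omega_\delta$ be nonsingular, and let $w$ exceed a sufficiently large constant. Then the subproblem has a unique solution, (4.9) holds, and*

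$$\xi=O\big(t(u+w^{-1/p})\big),\qquad u^+=O(u^2).$$

*Proof.* For sSQP, the matrix in (3.2) is $\tau(B_\mu+O(u^2+t+1/w))$, and the right-hand side is $O(t/u+u)$. Hence $\xi=O(tu+u^3)$ and $\eta=R_2/\sigma=O(u)$.

For LM1, the objective of the subproblem is $O(t^2)$ at $(-W^{-1}L_x,0)$. Hence $R_1,R_2=O(t)$ and $\eta=O(\sqrt{tu})$. It follows that

$$\xi=W^{-1}(R_1-L_x-h'^\top\eta)=O(tu+u^2\sqrt{tu}).$$

The first equation in (4.5) then improves the bound on $R_1$ to $O(t(u+t))$.

In both cases, $\xi$ satisfies the stated bound, $t^+\asymp t$, and $\eta=O(tu^{-2}w^{-1/p})$. Also $\eta=O(1)$, so $\|z^+\|\asymp u^{-2}$. Inserting these bounds into (2.3), and using $w\ge1$, gives $L_x(x^+,\lambda+\eta)=O(t(u+t))$. Thus (4.6) yields (4.9). Finally, $u^+\le\|E(x^+)^\top z^+\|/\|z^+\|=O(u^2)$. $\square$

For $\delta_0>0$, define the truncated cone

$$K_{\delta_0}=\Big\{x:\ 0<\|x-\bar x\|\le\delta_0,\ \Big\|\frac{x-\bar x}{\|x-\bar x\|}-\bar v\Big\|\le\delta_0\Big\}.$$

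Every 2-regular ray consists of nonsingular points near $\bar x$. By Proposition 4.2, the nonsingular points of $K_{\delta_0}$ therefore have positive density at $\bar x$.

THEOREM 4.6. *Let $\bar x$ be a stationary point of (2.1) with $1\le\operatorname{rank}h'(\bar x)<l$, and assume (G1)–(G3). There exist $\varepsilon,\delta_0>0$ such that the following hold for every nonsingular $x^0\in K_{\delta_0}$.*

*(a) LM1 generates an infinite sequence. It converges Q-quadratically to a singular point $x^*$ with $\|x^*-\bar x\|=O(\|x^0-\bar x\|)$, and*

$$h'(x^*)^\top h(x^*)\ne0,\qquad \|\widetilde\lambda(x^k)\|\to\infty,\qquad \|F(x^k,\widetilde\lambda(x^k))\|\to\infty. \tag{4.12}$$

*In particular, $x^*$ is infeasible and is not even stationary for $\|h\|^2$.*

*(b) The iterates of sSQP are infeasible as long as they stay in the $\varepsilon$-ball around $\bar x$. If they form an infinite sequence in this ball, then it converges Q-quadratically to a singular point $x^*$, and (4.12) holds.*

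*(c) For each 2-regular ray in the cone, there are $c_1,c_2>0$ such that, for $x^0$ on this ray with $t_0=\|x^0-\bar x\|$ small enough, the limit in (a) satisfies*

$$\exp(-t_0^{-c_2})\le\|x^*-\bar x\|\le\exp(-t_0^{-c_1}).$$

*Proof.* Fix a small $\delta$. We choose constants $\overline w$, $\underline w$, $\rho$, $\varepsilon$, and $\delta_0$, in this order. The subscript $k$ marks quantities evaluated at $x^k$.

*Step 1: large $w$ traps the iterates.* Take $\overline w$ large and $\varepsilon\le\delta/2$ small. Suppose that a nonsingular iterate $x\in\Omega_{\delta/2}$ satisfies $t\le\varepsilon$ and $w\ge\overline w$. Then $u\le\varepsilon^{1/5}$.

Points within distance $\delta t/8$ of $x$ belong to $\Omega_\delta$. As long as the iterates stay that close to $x$, Lemma 4.5 shows that each step at least halves $u$ and at least doubles $w$. The total length of these steps is therefore

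$$O\big(t(\varepsilon^{1/5}+\overline w^{-1/2})\big),$$

which is below $\delta t/8$ by the choice of the constants. By induction, the sequence stops at, or converges to, a singular point within distance $\delta t/8$ of $x$. This conclusion persists when $\varepsilon$ is reduced.

*Step 2: $w$ cannot remain small.* Put $\alpha_i=\langle\nu^i,Jx\rangle$, and consider the conditions

$$\operatorname{dist}(\theta,\{\pm\bar v\})\le\delta/2,\qquad |\alpha_i|\le\rho|\alpha_1|\ \ (i\ge2),\qquad u\le\rho^2,\qquad \|\mu-\bar\mu\|\le\rho^2. \tag{4.13}$$

They hold at $x^0$ if $\delta_0$ is small. Suppose that (4.13) holds, $t\le\delta/2$, and $w\le\overline w\le\rho^{-2}$. Then Lemma 4.4 gives

$$(1+\omega\gamma_i^p)\alpha_i^+=\omega\gamma_i^p\alpha_i+O\big(\rho^2(wt+(1+w)t^+)\big),\qquad x^+=\sum_i\alpha_i^+v^i+O(\rho^2t^+). \tag{4.14}$$

Let $w\le\underline w$, where $\underline w<1$ is small. Then $t^+\asymp wt$, so $t^+\le t/2$. For $i\ge2$,

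$$\frac{|\alpha_i^+|}{|\alpha_1^+|}\le\rho\,\Big|\frac{\gamma_2}{\gamma_1}\Big|^p\big(1+O(\underline w)\big)+O(\rho^2)\le\rho ,$$

provided $\underline w$ and then $\rho$ are small. By (4.14), $\theta^+$ is within $O(\rho)$ of $\pm\bar v$.

Since $t^+\le t\le u^2$, Lemma 4.4 also supplies a constant $N$ such that

$$u^+\le Nu^2,\qquad \|\mu^+-\mu\|\le Nu^2,\qquad t^+\ge t^2/(Nu).$$

For small $\delta_0$, the changes in $\mu$ thus sum to $O(\delta_0^2)$. Hence (4.13) persists up to and including the first index $k_*$ with $w_{k_*}>\underline w$.

Unless the method stops earlier, such an index exists. Indeed, before that index, the positive numbers $a_k=-\ln(Nu_k)$ and $b_k=-\ln t_k$ satisfy

$$a_{k+1}\ge2a_k,\qquad b_{k+1}\le2b_k-a_k .$$

Therefore $0<2^{-k}b_k\le b_0-ka_0/2$, which bounds $k$.

*Step 3: the transition takes at most one iteration.* If $w_{k_*}\ge\overline w$, Step 1 applies. Otherwise, $x=x^{k_*}$ has $\underline w<w<\overline w$. In this step, the implied constants may depend on $\underline w$ and $\overline w$.

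By (4.8), $t=O(t^+)$. So (4.14) gives

$$(1+\omega\gamma_i^p)\alpha_i^+=O(\rho t^+)\qquad(i\ge2).$$

The numbers $\gamma_i^p$ are distinct and $|\omega|\asymp1$. Hence the factors $1+\omega\gamma_i^p$ are separated from zero, with at most one exception $i=j$.

For LM1 there is no exception, since $\omega>0$. For sSQP, we have $\omega\gamma_1<0$, so an exception requires $\gamma_1\gamma_j>0$. Consequently, $\theta^+$ is within $O(\rho)$ of $\Gamma$, and for LM1 it is within $O(\rho)$ of $\pm\bar v$. We choose $\rho$ so that this distance is at most $\delta/2$.

Assume that $t^+\le\varepsilon$. For LM1, this holds when $\delta_0$ is small, because $t^+=O(t)$. For sSQP, it is part of the hypothesis in (b). Then $x^+\in\Omega_{\delta/2}$.

Since $u^{2p+1}=O(t^+)$ and $u^+=O(u^2+t^+)$, we have $(u^+)^{2p+1}=O((t^+)^2)$. Thus either $x^+$ is singular, or $1/w^+=O(\varepsilon)$. For small $\varepsilon$, the latter gives $w^+\ge\overline w$, and Step 1 applies.

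*Step 4: the limit.* All the iterates considered lie in $\Omega_\delta$, and so they are infeasible. An infinite sequence converges to a singular point $x^*\in\Omega_\delta$.

At $x^*$, the Jacobian has rank $l-1$, and its left null space is spanned by $\hat m=(tQ+P)m$. By (4.4),

$$\langle\hat m,h(x^*)\rangle=t^2\langle m,e(x^*)\rangle\ne0,$$

and the matrix $\sum_i\hat m_ih_i''(x^*)=\|Pm\|B_\mu+O(t)$ is nonsingular. Theorem 3.1 thus applies at $x^*$. It gives the quadratic rate and the two limits in (4.12). Moreover,

$$h'(x^*)^\top h(x^*)=J^\top Jx^*+O(\|x^*\|^2)\ne0 .$$

This proves (b).

*Step 5: LM1 never stops.* Its subproblems are always solvable, and $\sigma>0$ at the nonsingular points of $\Omega_\delta$. By Steps 1–3, every step satisfies (4.9), with $\theta^+$ within $\delta$ of $\pm\bar v$.

Let $V$ be the image under $E(x^+)^\top$ of the orthogonal complement of $m^+$. This subspace is within $O(\delta)$ of $\operatorname{im}M(\bar v)^\top=\operatorname{im}M(-\bar v)^\top$. By (G3) and (4.9), there is $c>0$ such that

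$$c\le\operatorname{dist}\big(E(x^+)^\top z^+,V\big)\le u^+\|z^+\|=O(u^+/u^2),$$

provided $\delta$ was chosen small enough. In particular, $u^+>0$. Steps 1–3 also give $\|x^*\|\asymp t_{k_*}\le t_0$. This proves (a).

*Step 6: location of the limit.* For LM1 and $k<k_*$, we now know that $u_{k+1}\asymp u_k^2$ and $t_{k+1}\asymp t_k^2/u_k^5$. Put $a=-\ln u_0$. Taking logarithms and summing gives, for $k\le k_*$,

$$-\ln u_k=2^k(a+O(1)),\qquad 2^{-k}\ln w_k=\tfrac52(k+2)(a+O(1))+\ln t_0 .$$

For small $\delta_0$, the number $a$ dominates the $O(1)$ terms. Along a fixed 2-regular ray, $a$ has a finite limit as $t_0\to0$. Hence $k_*\asymp\ln(1/t_0)$. Finally,

$$\underline w\,u_{k_*}^5<t_{k_*}\le t_{k_*-1}\le u_{k_*-1}^5 ,$$

so $\ln(1/\|x^*\|)\asymp2^{k_*}$. This proves (c). $\square$

The limits in (a) accumulate at $\bar x$, and they satisfy the assumptions of Theorem 3.1. This has a consequence for the remaining methods.

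COROLLARY 4.7. *Under the assumptions of Theorem 4.6, every neighborhood of $\bar x$ contains a nonempty open set of starting points from which each of sSQP, LM1, LM2, and LP-N stops at, or converges to, an infeasible point.*

*Remark 4.8.* Part (b) is weaker than part (a). In Step 3, the sSQP matrix may be singular or nearly so, and the step may then leave the ball. We do not control what happens afterwards, and we have not excluded that sSQP stops at a singular point. Theorem 4.1 has no such qualifications.

*Remark 4.9.* Part (c) shows that these results are compatible with the experiments in [5]. Along a fixed ray, the false limit is extremely close to $\bar x$, and a run with a fixed tolerance that starts close enough reports success. A small tolerance does not hide the attraction in Theorem 3.1, since the residual is large throughout the neighborhood considered there.

## 5. When the adjusted multipliers are kept bounded

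The assumptions of Theorem 4.6 do not involve criticality. For example, let

$$f(x)=x_1x_2+x_2x_3,\qquad h(x)=\big(x_1,\ \tfrac12(x_1^2+x_2^2-x_3^2)\big),\qquad \bar x=0 .$$

The reduced Hessian has determinant $-1-\lambda_2^2$, so no multiplier is critical. Yet (G1)–(G3) hold, with $B=\operatorname{diag}(1,1,-1)$, $\bar v=(1,0,0)$, and $A\bar v=(0,1,0)$. Thus the adjustment can do harm in the setting of [5, section 5], where it is not needed.

In that setting, the familiar safeguard of bounding the multiplier repairs sSQP. Note that $\widetilde\lambda(x)$ minimizes

$$\tfrac12\|L_x(x,\lambda)\|^2-\langle\lambda,h(x)\rangle$$

over all $\lambda$. Let $\widetilde\lambda_\Delta(x)$ be any minimizer of this function over $\|\lambda\|\le\Delta$. It exists at singular points as well.

PROPOSITION 5.1. *Let $\bar x$ be stationary with no critical multipliers, and let $\|\bar\lambda\|\le\Delta$ for some $\bar\lambda\in\Lambda(\bar x)$. Then sSQP with $\widetilde\lambda_\Delta$ in place of $\widetilde\lambda$, continued also at singular points, terminates at $\bar x$ or converges to it Q-quadratically from every sufficiently close starting point.*

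*Proof.* By [5, Theorem 4.1], it suffices to find a mapping $\pi$, with values in a compact set of noncritical multipliers, such that $\widetilde\lambda_\Delta(x)-\pi(x)=O(t)$, where $t=\|x-\bar x\|$.

Let $\pi(x)$ be the projection of $\lambda=\widetilde\lambda_\Delta(x)$ onto $\Lambda(\bar x)$, and put $d=\|\lambda-\pi(x)\|=\|Q(\lambda-\bar\lambda)\|$. Since $\lambda$ is bounded, $d=O(\|L_x(x,\lambda)\|+t)$. By minimality, and since $Ph(x)=O(t^2)$,

$$\tfrac12\|L_x(x,\lambda)\|^2\le\tfrac12\|L_x(x,\bar\lambda)\|^2+\langle\lambda-\bar\lambda,h(x)\rangle=O(t^2+dt).$$

Hence $d=O(t)$. $\square$

## 6. Conclusions

Adjusting dual iterates by (2.2) introduces a new attraction, to singular points of the constraints. When the Jacobian at a stationary point is rank deficient but nonzero, this generically rules out local convergence of all four methods. For sSQP and LM1, it does so on a set of starting points of positive density. Algorithms based on this technique therefore need a safeguard even locally.

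Our analysis does not cover a vanishing Jacobian, and it does not give a cone of failures for LM2 or LP-N. It also remains open whether the failure with density one in Theorem 4.1 occurs for an open set of problems.
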